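# Hardness of Detecting Critical Node Structures: A Two-Copy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walteros, Veremyev, Pardalos, and Pasiliao proved that detecting critical cliques, critical stars, or critical connected subgraphs from a given list is strongly NP-complete. This holds whether the residual graph is measured by its number of connected node pairs or by the size of its largest component. We reprove each of the three theorems, for both measures, in one short paragraph. For cliques, the reduction is the complement of two disjoint copies of a 3-colorability instance. For stars, we use a known argument on graph products, and for connected subgraphs we observe that Vertex Cover is a special case. None of the proofs modifies a solution or distinguishes among types of deleted structures.

**Keywords** critical cliques; critical stars; network interdiction; NP-completeness; inapproximability.

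## 1 Introduction and Motivation

Let $G=(V,E)$ be a finite simple graph with $n\geq 1$ nodes. A *clique* is a set of pairwise adjacent nodes, and an *independent set* is a set of pairwise non-adjacent nodes. A *star* consists of a node, called its *hub*, joined to any subset of its neighbors. It need not be induced, and it is *maximal* if it includes every neighbor of the hub. Deleting one of these *node structures* means deleting all of its nodes.

Walteros et al. [8] studied how much of the connectivity of a graph can be destroyed by deleting a limited number of structures. Their Theorem 1 shows that this question is strongly NP-complete for cliques. Their Theorems 2 and 3 do the same for stars and for connected subgraphs.

The first two proofs in [8] attach a pendant node to every node of a graph. This creates cliques and stars with no counterpart in the problem being reduced. The deleted structures are therefore made disjoint, sorted into types, and exchanged for others, over the course of five claims. The third proof uses a gadget for Exact Cover, a sixth claim, and a separate construction for the second measure.

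Closely related questions have been studied under other names. Deleting cliques until no edge is left amounts to partitioning a graph into cliques and one independent set. The hardness of such partition problems through 3-colorability was noted by Brandstädt [3], and taking disjoint copies so that a clique misses one of them is a folklore device in that area.

Deleting stars until no edge is left is the *isolation* problem of Caro and Hansberg [6]. Borg and Caro [2, Lemma 1] give a short reduction from domination to isolation, using a generalization of the pendant construction. Brešar and Rall [5, Proposition 5.3], extending [4], relate the two parameters through lexicographic products. Finally, the link between deleting single nodes and Vertex Cover appears in [1] and is recalled in [8].

This note uses these elementary ideas as follows. (1) We prove the clique theorem with two disjoint copies of the input graph, which makes every exchange argument unnecessary. This is the main simplification. (2) We prove the star theorem with two copies joined in a different way. This is the argument of [5] with second factor $K_2$, read as a reduction for both measures, and we do not claim to improve on it. (3) We point out that the Vertex Cover observation already proves the third theorem, so its gadget can be dropped. (4) We recover the inapproximability consequences and strengthen them for cliques and stars. The only results that we use without proof are the NP-completeness of three textbook problems.

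## 2 Problem Definition

Given a collection $\mathcal K$ of node structures, let $G-\mathcal K$ be the *residual graph* obtained by deleting all of them. If a graph $R$ has components with $n_1,\dots,n_q$ nodes, the two measures of interest are the following.

**Connected node pairs (CNP):** $f(R)=\sum_{i=1}^q\binom{n_i}{2}$.

**Largest component (LC):** $f(R)=\max\{0,n_1,\dots,n_q\}$.

For cliques and stars, we need only one property, which both measures share:

$$
f(R)=0 \ \text{ if } R \text{ has no nodes},\qquad f(R)>0 \ \text{ if } R \text{ has an edge}. \tag{1}
$$

Thus, a reduction handles both measures at once if every node can be deleted in yes-instances, while some edge always survives in no-instances.

## 3 Computational Complexity

We reduce from the following NP-complete problems [7]. In the last two, the input includes a positive integer $k\le n$.

- **3-Colorability:** Can $V$ be partitioned into at most three independent sets?
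- **Dominating Set:** Is there a set $D$ of at most $k$ nodes such that every node lies in $D$ or has a neighbor in $D$?
- **Vertex Cover:** Is there a set of at most $k$ nodes whose deletion leaves no edge?

Problems 1–3 below are the decision problems of [8]. In each of them, $f$ is either CNP or LC.

**Remark 1** *All three problems are in NP. Keeping one structure for each deleted node gives a certificate with at most $n$ structures, and a graph search evaluates $f$. In the reductions for Theorems 1–3, the integers $b$ and $r$ are at most $\max\{3,n\}$, so the hardness obtained is strong.*

### 3.1 Complexity of Detecting Critical Cliques

**Problem 1** ***Critical Clique Detection Problem (CCP)***

INSTANCE: A graph $G$, an integer budget $b\ge0$, and an integer threshold $r\ge0$.

QUESTION: Does $f(G-\mathcal K)\le r$ hold for some collection $\mathcal K$ of at most $b$ cliques?

**Theorem 1** *Under each of the measures CNP and LC, CCP is strongly NP-complete, even when $b=3$ and $r=0$.*

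The proof, given in Appendix A, reduces from 3-Colorability. A failed coloring leaves an uncolored node in each of two copies of the graph, and these two nodes are adjacent in the complement.

### 3.2 Complexity of Detecting Critical Stars

**Problem 2** ***Critical Star Detection Problem (CSP)***

INSTANCE: A graph $G$, an integer budget $b\ge0$, and an integer threshold $r\ge0$.

QUESTION: Does $f(G-\mathcal K)\le r$ hold for some collection $\mathcal K$ of at most $b$ stars?

**Theorem 2** *Under each of the measures CNP and LC, CSP is strongly NP-complete, even when $r=0$.*

The proof in Appendix A reduces from Dominating Set. Here the surviving edge joins the two copies of an undominated node.

### 3.3 Complexity of Detecting Critical Connected Subgraphs

**Problem 3** ***Critical Connected Subgraph Detection Problem (CCSP)***

INSTANCE: A graph $G$, a list $\mathcal T$ of pairwise disjoint connected subgraphs of $G$, an integer budget $b\ge0$, and an integer threshold $r\ge0$.

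QUESTION: Does $f(G-\mathcal K)\le r$ hold for some $\mathcal K\subseteq\mathcal T$ with $|\mathcal K|\le b$?

**Theorem 3** *Under each of the measures CNP and LC, CCSP is strongly NP-complete, even when $r=0$ for CNP and $r=1$ for LC.*

The proof in Appendix A reduces from Vertex Cover and leaves the graph unchanged.

**Remark 2** *Theorems 1 and 2 also hold if the deleted structures must be disjoint. The color classes used in the first proof are already disjoint. In the second proof, each non-hub node can be assigned to a single adjacent hub. The arguments for no-instances apply to all collections, disjoint or not.*

**Remark 3** *The proof of Theorem 3 in [8] works with a variant in which the members of $\mathcal T$ may overlap but those of $\mathcal K$ may not. Our instances are valid for that variant too. The variant is also hard for LC with $r=0$, again without a gadget. Given an instance of the NP-complete Exact Cover problem [7], take the complete graph on its ground set, list the subgraphs induced by its non-empty sets, and put $b=|\mathcal T|$. Every node can be deleted exactly when some of these sets partition the ground set.*

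### 3.4 Inapproximability Results

Using more than two copies makes a large clique survive in place of an edge. This gives the first two parts of the next statement. The third part recovers the consequences drawn in [8, Section 3.4].

**Corollary 1**

*(a) For every fixed integer $r\ge0$, CCP and CSP are NP-complete under both measures.*

*(b) Fix $0<\varepsilon<1$. For CCP and CSP on $N$-node graphs, it is NP-hard to distinguish instances in which every node can be deleted within the budget from those in which every deletion within the budget leaves a clique with at least $N^{1-\varepsilon}$ nodes.*

*(c) Unless P = NP, no polynomial-time algorithm approximates the minimum of $f(G-\mathcal K)$ within any multiplicative factor for CCP or CSP under either measure, or for CCSP under CNP.*

Part (c) omits CCSP under LC because, for a disjoint list, a zero optimum is easy to recognize: the list must cover $V$ and have at most $b$ members. For overlapping lists, Remark 3 supplies this case.

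## 4 Concluding Remarks

The three hardness theorems of [8] can be proved without bringing solutions into a normal form. For cliques and stars, two copies of the input ensure that either every node can be deleted or an edge must remain. Since these two proofs use only property (1), Theorems 1 and 2 hold for every polynomial-time computable measure with that property, such as the number of remaining edges.

## Appendix

## A Mathematical Proofs

By Remark 1, only hardness remains to be shown. Every construction below takes polynomial time.

**Theorem 1** *Under each of the measures CNP and LC, CCP is strongly NP-complete, even when $b=3$ and $r=0$.*

**Proof of Theorem 1.** Given an instance $G$ of 3-Colorability, let $2G$ consist of two disjoint copies of $G$, let $\hat G$ be the complement of $2G$, and put $b=3$ and $r=0$. The cliques of $\hat G$ are the independent sets of $2G$. If $G$ is 3-colorable, then so is $2G$, and deleting the color classes leaves no node. Otherwise, three independent sets can cover neither copy of $G$, so a node survives in each copy, and these two nodes are adjacent in $\hat G$. The result follows from (1). □

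**Theorem 2** *Under each of the measures CNP and LC, CSP is strongly NP-complete, even when $r=0$.*

**Proof of Theorem 2** (after [5]). Given an instance $(G,k)$ of Dominating Set, put $b=k$ and $r=0$. Let $\hat G$ have node set $V\times\{1,2\}$, with distinct nodes $(u,i)$ and $(v,j)$ adjacent exactly when $u=v$ or $\{u,v\}\in E$. If $D$ is a dominating set with $|D|\le k$, deleting the maximal stars with hubs in $D\times\{1\}$ leaves no node. If there is no such set, then for any collection of at most $k$ stars, the first coordinates of the hubs fail to dominate some $v\in V$. The adjacent nodes $(v,1)$ and $(v,2)$ are then neither hubs nor neighbors of hubs, so both survive. The result follows from (1). □

**Theorem 3** *Under each of the measures CNP and LC, CCSP is strongly NP-complete, even when $r=0$ for CNP and $r=1$ for LC.*

**Proof of Theorem 3.** Given an instance $(G,k)$ of Vertex Cover, let $\mathcal T$ list the one-node subgraphs of $G$, which are connected and pairwise disjoint. Put $b=k$, with $r=0$ for CNP and $r=1$ for LC. In both cases, $f(G-\mathcal K)\le r$ holds exactly when no edge remains, that is, when the deleted nodes form a vertex cover. □

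**Proof of Corollary 1.** Repeat the first two proofs with $t\ge2$ copies, using $tG$ in place of $2G$ and $V\times\{1,\dots,t\}$ in place of $V\times\{1,2\}$. In a yes-instance, every node can still be deleted. In a no-instance, one node from each copy of $G$ survives in the first construction, and all $t$ copies of $v$ survive in the second. Either way, a clique with $t$ nodes remains.

For (a), take $t=r+2$, so that both $t$ and $\binom t2$ exceed $r$.

For (b), take $t=n^c$ with the constant $c=\lceil 1/\varepsilon\rceil$, where we may assume $n\ge2$. Then $N=n^{c+1}$ and $t=N^{1-1/(c+1)}\ge N^{1-\varepsilon}$.

For (c), an algorithm with a multiplicative guarantee returns a solution of value zero exactly when the optimum is zero. In each listed case, deciding this is NP-hard by Theorems 1–3. □
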